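# The weakest error measures for proximal point subproblems and the limits of associated inexact algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact proximal point algorithm of Solodov and Svaiter for monotone variational inequalities combines a relative error test, based on the regularized gap function, with an extragradient step. We determine how far this test can be relaxed. We consider all *stable* error measures: those that depend only on the feasible set, the trial point and the regularized operator value there, and that do not increase when exactly solved blocks of variables are appended. For the extragradient step, the critical tolerance of such a measure is the infimum of its ratio to twice the regularized gap function. Above this value, and in sufficiently high dimension, the algorithm can cycle or stall on an affine problem whose linear part is skew-symmetric and arbitrarily small. In particular, the natural residual, the D-gap function and the Fischer–Burmeister function admit no fixed positive tolerance. We also identify the least stable error bound, which improves the bound of Solodov and Svaiter by a factor of at most $2/\sqrt3$. This least bound determines the critical tolerance for arbitrary outer steps. Below that tolerance, a projection method converges on solvable problems, linearly under strong monotonicity. Above it, for upper semicontinuous measures and a fixed regularization parameter, no deterministic method can reduce the error by a fixed factor in a number of calls independent of the dimension and the Lipschitz constant.

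**Key words.** variational inequalities – inexact proximal point method – error bound – regularized gap function – natural residual – lower bound

## 1. Introduction

An inexact algorithm needs a rule for deciding when a subproblem has been solved well enough, and one would like this rule to demand as little as possible. This paper identifies the least demanding rules, within a broad class, for proximal point subproblems of variational inequalities.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$ be monotone and continuous. The problem $\mathrm{VIP}(F,C)$ asks for a point $x$ with

$$x\in C,\qquad \langle F(x),z-x\rangle\ge0\quad\forall z\in C.$$

We write $P_C$ for the projection onto $C$ and $N_C$ for its normal cone. Given $x^k\in C$ and $\lambda_k>0$, the proximal point method [13] considers the subproblem

$$\mathrm{VIP}(F_k,C),\qquad F_k(y):=\lambda_kF(y)+y-x^k. \tag{1}$$

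The analysis in [13] requires summable errors. Solodov and Svaiter [14, 15] showed that a fixed relative error is allowed if a correction step is added. The correction cannot be omitted in general [6, 14]. For variational inequalities, they proposed in [17] to accept $y^k\in C$ when

$$2f(y^k)\le\sigma\|y^k-x^k\|^2, \tag{2}$$

where $f$ is the regularized gap function [2, 5] of (1) with parameter one, and then to set

$$x^{k+1}:=P_C\big(x^k-\lambda_kF(y^k)\big). \tag{3}$$

They proved that if $\sigma<1$, $\inf_k\lambda_k>0$ and a solution exists, then $\{x^k\}$ converges weakly to a solution [17, Theorem 5].

Several other quantities could stand on the left of (2). The same paper gives a bound on the squared distance to the solution of (1) that is sharper than $2f$ [17, Theorem 2], but does not use it in the algorithm. The natural residual also bounds this distance when $F$ is Lipschitz continuous [11]; see [8] for later bounds. Solvers for (1) often monitor the D-gap function [9, 12] or the Fischer–Burmeister function [4]. We therefore consider the test

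$$\Psi_C\big(y^k,F_k(y^k)\big)\le\sigma\|y^k-x^k\|^2 \tag{4}$$

for a general error measure $\Psi$. Our main hypothesis, called stability, is that appending exactly solved blocks of variables does not increase $\Psi$. All the measures just named are stable.

We compute two thresholds for $\sigma$. The first concerns the step (3). It shows that $2f$ is pointwise the least stable measure for which every $\sigma<1$ is safe. No continuity or homogeneity of $\Psi$ is needed: a single point with $\Psi<2\sigma f$ yields a counterexample. For instance, the square of the sharper bound of [17] has critical tolerance exactly $1/2$. The natural residual fails for every $\sigma>0$, already on monotone linear complementarity problems in three variables.

The second threshold is given by the least stable error bound. A projection step attains it. If $\Psi$ is also upper semicontinuous, no deterministic method with fixed $\lambda_k$ has a uniform rate beyond it, even on strongly monotone problems and with additional evaluations of $F$.

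The earlier work known to us gives sufficient tolerance rules, or counterexamples to particular rules. The closest positive result is [18], where a variable step length permits a weaker test than (2). Our projection method is a variation on [15, 16, 18]. The main contributions here are the converse statements, which apply to all stable measures at once.

Section 2 introduces error measures and finds the least stable error bound. Section 3 establishes the two thresholds and evaluates them for the standard measures. Section 4 lists what remains open.

## 2. Error measures and error bounds for proximal subproblems

Fix a family $\mathcal C$ of nonempty closed convex subsets of Hilbert spaces that contains $\mathbb R_+$ and is closed under finite Cartesian products. It may consist of all such sets, of all polyhedra, or just of the nonnegative orthants. The last choice corresponds to complementarity problems.

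A *triple* $(C,y,b)$ consists of $C\in\mathcal C$, a point $y\in C$ and a vector $b$, which plays the role of $F_k(y)$. The triple is *exact* if $-b\in N_C(y)$. Its regularized gap with parameter $\alpha>0$ is

$$f_\alpha:=\max_{z\in C}\Big\{\langle b,y-z\rangle-\frac1{2\alpha}\|y-z\|^2\Big\}.$$

This number is nonnegative, and is zero precisely for exact triples. As in [17], put

$$q:=P_C(y-b),\qquad r:=y-q,\qquad \nu:=r-b,\qquad \varepsilon:=-\langle\nu,r\rangle .$$

The vector $r$ is the natural residual. Since $\nu\in N_C(q)$, we have $\varepsilon\ge0$. Moreover,

$$\langle b,r\rangle=\|r\|^2+\varepsilon,\qquad 2f_1=\|r\|^2+2\varepsilon. \tag{5}$$

Applied to (1) with parameter one, the bound of [17, Theorem 2] on the distance to the solution is

$$\beta:=\tfrac12\Big(\|r\|+\sqrt{\|r\|^2+4\varepsilon}\Big),\qquad\text{so that}\qquad \beta^2=\|r\|\beta+\varepsilon. \tag{6}$$

### 2.1. General properties of error measures

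An *error measure* assigns to each triple a value $\Psi_C(y,b)\in[0,+\infty]$, which is zero if the triple is exact. We call it *stable* if

$$\Psi_{C\times C'}\big((y,y'),(b,b')\big)\le\Psi_C(y,b),\qquad \Psi_{C'\times C}\big((y',y),(b',b)\big)\le\Psi_C(y,b)$$

whenever $(C',y',b')$ is exact.

The quantities $f_\alpha$, $\|r\|^2$ and $\varepsilon$ are additive over products and vanish on exact triples. Hence $f_\alpha$, $\|r\|^2$, $\beta^2$ and the D-gap function $f_\alpha-f_{\alpha'}$, where $\alpha>\alpha'>0$, are stable. On orthants, so is the Fischer–Burmeister function

$$\sum_i\Big(y_i+b_i-\sqrt{y_i^2+b_i^2}\Big)^2 .$$

We call $\Psi$ an *error bound* if

$$\|y-y^*\|^2\le\Psi_C\big(y,\lambda F(y)+y-x\big)$$

for all $C\in\mathcal C$, $x,y\in C$, $\lambda>0$ and continuous monotone $F$. Here $y^*$ is the solution of the proximal subproblem with center $x$ and parameter $\lambda$. The following lemma eliminates $F$ from this definition.

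**Lemma 1.** *For a triple $(C,y,b)$, consider the points $z$ such that*

$$z\in C,\qquad \langle b,y-z\rangle>\|y-z\|^2. \tag{7}$$

*(a) For each such $z$ there are $\mu\in(0,1/2]$ and a bounded self-adjoint operator $M\succeq2\mu I$ with $M(y-z)+y-z=b$.*

*(b) An error measure $\Psi$ is an error bound if and only if, for every triple, (7) implies $\|y-z\|^2\le\Psi_C(y,b)$.*

*Proof.* Let $d:=y-z$. For small $\mu>0$, the vector $g:=b-(1+2\mu)d$ satisfies $\langle g,d\rangle>0$. Then

$$Mw:=2\mu w+\frac{\langle g,w\rangle}{\langle g,d\rangle}\,g$$

has the properties in (a).

Take $F:=M(\cdot-z)$, $x:=z$ and $\lambda:=1$. Then $y^*=z$ and $\lambda F(y)+y-x=b$, which proves necessity in (b).

Conversely, consider any subproblem and let $b:=\lambda F(y)+y-x$. The regularized operator is strongly monotone with modulus one, so $\langle b,y-y^*\rangle\ge\|y-y^*\|^2$. If $y\ne y^*$, then $z:=y-t(y-y^*)$ satisfies (7) for all $t\in(0,1)$. Letting $t\to1$ proves sufficiency. □

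### 2.2. The least stable error bound

For each $\alpha>1/2$, the measure $\frac{2\alpha}{2\alpha-1}f_\alpha$ is a classical error bound; see [19]. Define $\omega\ge0$ by optimizing the parameter:

$$\omega^2:=\inf_{\alpha>1/2}\ \frac{2\alpha}{2\alpha-1}\,f_\alpha. \tag{8}$$

Then $\omega^2$ is a stable error measure. Each trial value of $\alpha$ costs one projection and no further evaluation of $F$. The dual formula below is akin to the criticality measure of trust-region methods [3] and to the normalized duality gap of [1].

**Lemma 2.** *For every triple,*

$$\omega^2=\max\big\{\langle b,d\rangle\ :\ d\in y-C,\ \|d\|^2\le\langle b,d\rangle\big\}. \tag{9}$$

*Proof.* The feasible set in (9) is closed, convex and bounded, and it contains $0$. Hence the maximum is attained. Denote it by $W$. For an exact triple, both sides of (9) vanish.

Suppose the triple is not exact. For $t\ge0$, let

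$$\phi(t):=\sup_{d\in y-C}\big\{(1+t)\langle b,d\rangle-t\|d\|^2\big\}\ \ge\ W .$$

The substitution $\alpha=(1+t)/(2t)$ shows that $\omega^2=\inf_{t>0}\phi(t)$.

Some $d\in y-C$ has $\langle b,d\rangle>0$, and a small positive multiple of it satisfies the inequality in (9) strictly. By Slater's theorem, $\phi(t_0)=W$ for some $t_0\ge0$. If $t_0>0$, we are done. If $t_0=0$, then $\phi(t)\le(1+t)W$, and we let $t\downarrow0$. □

**Theorem 1.** *A stable error measure $\Psi$ is an error bound if and only if $\Psi\ge\omega^2$ on all triples. Furthermore,*

$$\tfrac34\beta^2\le\omega^2\le\beta^2\le2f_1\le2\omega^2, \tag{10}$$

*and the constant in each of these inequalities is best possible.*

*Proof.* By (9), condition (7) implies $\|y-z\|^2\le\omega^2$. Sufficiency thus follows from Lemma 1(b).

For necessity, take a triple with $\omega>0$ and any $\rho\in(0,\omega)$. Let $d$ attain the maximum in (9), so that $\langle b,d\rangle=\omega^2$ and $\|d\|\le\omega$. With $t:=\rho/\omega$, define

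$$D:=C\times\mathbb R_+,\quad \hat y:=(y,0),\quad \hat b:=(b,0),\quad \bar z:=\Big(y-td,\ \sqrt{\rho^2-t^2\|d\|^2}\Big).$$

Then $\bar z\in D$, and

$$\|\hat y-\bar z\|=\rho,\qquad \langle\hat b,\hat y-\bar z\rangle=\rho\omega>\rho^2,\qquad \Psi_D(\hat y,\hat b)\le\Psi_C(y,b), \tag{11}$$

where the last relation is stability. If $\Psi$ is an error bound, Lemma 1(b) gives $\rho^2\le\Psi_C(y,b)$. Now let $\rho\uparrow\omega$.

We turn to (10). Since $\nu\in N_C(q)$, every $d\in y-C$ satisfies $-\langle\nu,d\rangle\le\varepsilon$, and so $\langle b,d\rangle\le\|r\|\,\|d\|+\varepsilon$. At a maximizer in (9), this gives $\omega^2\le\|r\|\omega+\varepsilon$. Hence $\omega\le\beta$.

By (5), the vector $r$ is feasible in (9). Using (6), we obtain

$$\omega^2\ge\|r\|^2+\varepsilon=\tfrac34\beta^2+\big(\|r\|-\tfrac12\beta\big)^2 .$$

This proves the first and last inequalities in (10). The remaining one follows from $2f_1-\beta^2=(\beta-\|r\|)^2$.

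Finally, for $C=\mathbb R_+$, $y=1$ and $b\ge1$, we have

$$r=1,\qquad \omega^2=b,\qquad \beta=\tfrac12\big(1+\sqrt{4b-3}\big),\qquad 2f_1=2b-1. \tag{12}$$

The choices $b=3$, $b=1$ and $b\to\infty$ show that the constants are sharp. □

Thus a stable bound can improve $\beta$ by a factor of $2/\sqrt3$, and by no more. Stability cannot be dropped here. For example, the diameter of $C$ also bounds the error, and it can be much smaller than $\omega$.

## 3. Algorithmic consequences

For an error measure $\Psi$, define

$$\sigma_{\rm eg}(\Psi):=\inf\frac{\Psi}{2f_1},\qquad \sigma_{\rm opt}(\Psi):=\inf\frac{\Psi}{\omega^2},$$

where the infima run over all triples that are not exact. By (10),

$$\sigma_{\rm eg}(\Psi)\le\sigma_{\rm opt}(\Psi)\le2\sigma_{\rm eg}(\Psi). \tag{13}$$

We shall show that these are the two thresholds announced in the introduction.

### 3.1. The case of the extragradient step

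**Algorithm 1.** Fix $x^0\in C$, $\sigma\ge0$ and $\bar\lambda>0$. At iteration $k$, select $\lambda_k\ge\bar\lambda$, find $y^k\in C$ satisfying (4), and define $x^{k+1}$ by (3).

For $\Psi=2f_1$ and $\sigma<1$, this is the method of [17]. Below, a constant sequence counts as periodic.

**Theorem 2.** *Let $\Psi$ be a stable error measure.*

*(a) If $\sigma<\sigma_{\rm eg}(\Psi)$, then on every solvable monotone problem over a set in $\mathcal C$, every sequence generated by Algorithm 1 converges weakly to a solution.*

*(b) Suppose $\sigma>\sigma_{\rm eg}(\Psi)$, so that $\Psi_C(y,b)<2\sigma f_1$ for some triple $(C,y,b)$. Then for every $\kappa>0$ there are a set $Z=\mathbb R_+^n\times C^N$ and an affine map $F$ with the following properties:*

- *the linear part of $F$ is skew-symmetric, with norm at most $\kappa$;*
- *$\mathrm{VIP}(F,Z)$ has a solution;*
- *Algorithm 1 with $\lambda_k\equiv1$ can generate a periodic sequence $\{x^k\}$ containing no solution.*

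*Proof.* For (a), choose $s$ with $\sigma<s<\sigma_{\rm eg}(\Psi)$. Then (4) implies (2) with tolerance $\sigma/s<1$, and [17, Theorem 5] applies.

For (b), let $q,r,\nu,\varepsilon$ be associated with the given triple. We describe the example on $\mathbb R^n\times C^N$, writing $u$ for the component in $\mathbb R^n$. Only finitely many points are involved. After a translation, their $u$-components lie in the interior of $\mathbb R^n_+$, and all the calculations remain valid on $Z$. Stability is applied after this translation.

*Case 1: $\varepsilon=0$.* Here $r\ne0$ and $\nu\in N_C(y)$. On $\mathbb R\times C$, let

$$F(u,w):=\big(\eta\langle r,w-y\rangle,\ -\nu-\eta ur\big),\qquad \eta:=\kappa/\|r\|.$$

Its linear part is skew-symmetric with norm $\kappa$. Set $x^k:=(0,q)$ and $y^k:=(0,y)$ for all $k$. Then

$$F(y^k)=(0,-\nu),\qquad F_k(y^k)=(0,b),\qquad \|y^k-x^k\|^2=2f_1 .$$

Hence (4) holds by stability, and (3) holds because $P_C(q+\nu)=q$. The point $(0,y)$ is a solution. The point $x^k$ is not, since the first component of $F(x^k)$ is nonzero.

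*Case 2: $\varepsilon>0$.* We let $N$ copies of $C$ commit the given error in turn, and use these errors to sustain a system of rotations. By (5), we can fix an integer $m\ge2$ such that

$$\Psi_C(y,b)\le\sigma\Big(\|r\|^2+2\varepsilon\big(1-\tfrac1m\big)\Big). \tag{14}$$

Let $a_l:=2(m-l)/m^2$ for $l=1,\dots,m-1$, and consider the normalized Fejér kernel

$$K(t):=\frac1m+\sum_{l=1}^{m-1}a_l\cos lt=\Big|\frac1m\sum_{l=0}^{m-1}e^{ilt}\Big|^2 .$$

We have $K\ge0$, $K(0)=1$ and $\sum_la_l=1-1/m$.

Take $N\ge\max\{m,3\}$ and $\theta:=2\pi/N$. Set $n:=2m-2$ and identify $\mathbb R^n$ with $\mathbb C^{m-1}$, keeping the real inner product. For $j\in\mathbb Z$, define $u^j,p^j\in\mathbb C^{m-1}$ by

$$c_l:=\Big(\frac{\varepsilon a_l}{1-\cos l\theta}\Big)^{1/2},\qquad u^j_l:=c_le^{ilj\theta},\qquad p^j_l:=\frac{a_l}{c_l}e^{ilj\theta}.$$

Let $S$ be the skew-symmetric map $(Su)_l:=-i\sin(l\theta)\,u_l$. Since $\varepsilon p^k_l=(1-\cos l\theta)u^k_l$, we have

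$$Su^k-\varepsilon p^k=u^{k-1}-u^k. \tag{15}$$

The definitions also give

$$\tfrac1m+\langle p^j,u^k\rangle=K\big((k-j)\theta\big),\qquad \|u^k-u^{k-1}\|^2=2\varepsilon\big(1-\tfrac1m\big). \tag{16}$$

Define $F$ at the point $(u,w_0,\dots,w_{N-1})$ by its components

$$F^{u}:=Su+\sum_{j=0}^{N-1}\langle\nu,w_j-q\rangle\,p^j,\qquad F^{w_j}:=-\Big(\frac1m+\langle p^j,u\rangle\Big)\nu .$$

The linear part of $F$ is skew-symmetric. We have $\|S\|\le m\theta$ and

$$\|p^j\|^2=\frac1\varepsilon\sum_la_l(1-\cos l\theta)\le\frac{(m\theta)^2}{2\varepsilon}.$$

The norm of the linear part is therefore at most

$$\frac{2\pi m}{N}\Big(1+\|\nu\|\sqrt{\frac N{2\varepsilon}}\Big).$$

Fix $N$ so large that this is at most $\kappa$. At the point $(0,q,\dots,q)$, we have $F^u=0$ and $-F^{w_j}=\nu/m\in N_C(q)$. So this point is a solution.

Now let $x^k:=(u^{k-1},q,\dots,q)$. Let $y^k$ have $u$-component $u^k$, with $w_j=y$ for $j\equiv k\pmod N$ and $w_j=q$ for all other $j$. Since $\langle\nu,y-q\rangle=-\varepsilon$, relations (15) and (16) give

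$$F^u(y^k)=u^{k-1}-u^k,\qquad F^{w_j}(y^k)=-K\big((k-j)\theta\big)\nu. \tag{17}$$

Because $K\ge0$ and $\nu\in N_C(q)$, the projection of $x^k-F(y^k)$ is $(u^k,q,\dots,q)=x^{k+1}$. This verifies (3).

To verify (4), examine the blocks of $F_k(y^k)$ using (17):

- The $u$-block is zero, so it is exact.
- For $j\not\equiv k$, the block is a nonnegative multiple of $-\nu$ at the point $q$, so it is exact.
- For $j\equiv k$, the block is $-\nu+r=b$ at the point $y$.

Stability, (14) and (16) now yield

$$\Psi_Z\big(y^k,F_k(y^k)\big)\le\Psi_C(y,b)\le\sigma\big(\|r\|^2+\|u^k-u^{k-1}\|^2\big)=\sigma\|y^k-x^k\|^2 .$$

The sequence $\{x^k\}$ has period $N$. No $x^k$ is a solution, since $\sin\theta\ne0$ implies $F^u(x^k)=Su^{k-1}\ne0$. □

Cycles on roots of unity have been used against other methods, for instance in [7]. Here a single frequency, $m=2$, would recover only half of the term $2\varepsilon$ in (5). The Fejér kernel recovers all of it in the limit, while its nonnegativity keeps the idle blocks exact.

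The dimension in Theorem 2(b) depends on $\sigma$ and $\kappa$. For measures that behave like the natural residual, three variables always suffice.

**Proposition 1.** *Let $\Psi$ be stable, and suppose that $\Psi_{\mathbb R_+}$ is bounded on $[0,2]\times[b_0,\infty)$ for some $b_0>0$. Then for all $\sigma,\kappa>0$, the conclusion of Theorem 2(b) holds with $Z=\mathbb R^3_+$.*

*Proof.* As before, we work on $\mathbb C\times\mathbb R_+$ and translate afterwards. Let $\gamma:=\kappa/2$, let $\theta:=2\pi/N$ with $N$ large, and put $h_k:=1+\cos k\theta$. The recursion

$$(1+i\tan\theta)\,u^{k+1}=u^k+\gamma h_k \tag{18}$$

has the periodic solution

$$u^k=\gamma\Big(\frac1{i\tan\theta}+B_-e^{-ik\theta}+B_+e^{ik\theta}\Big),\qquad B_\pm:=\frac1{2\big((1+i\tan\theta)e^{\pm i\theta}-1\big)} .$$

As $N\to\infty$, we have $B_-\sim\theta^{-2}$ and $|B_+|\sim(4\theta)^{-1}$. Hence $u^k\neq0$ for all $k$ when $N$ is large, and

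$$\min_k|u^{k+1}-u^k|\ge\gamma\,|e^{i\theta}-1|\,\big(B_--|B_+|\big)\to\infty. \tag{19}$$

Put $c:=b_0+\gamma\max_k|u^k|$, and define

$$F(u,w):=\big(iu\tan\theta-\gamma w,\ c+\gamma\operatorname{Re}u\big).$$

The linear part is skew-symmetric, with norm at most $\tan\theta+\gamma\le\kappa$ for large $N$. The origin is a solution.

Take $x^k:=(u^k,0)$ and $y^k:=(u^{k+1},h_k)$. The last component of $F(y^k)$ is at least $b_0$. Together with (18), this gives (3).

The first block of $F_k(y^k)$ is zero and the last is at least $b_0$. Since $h_k\in[0,2]$, stability bounds the left side of (4) independently of $k$ and $N$. By (19), the test holds for large $N$. Finally, no $x^k$ is a solution, because $u^k\ne0$. □

The hypothesis holds for $\|r\|^2$ and for the Fischer–Burmeister function, both of which are at most $y^2$ when $y,b\ge0$. It also holds for the D-gap function, because

$$f_\alpha=by-\frac{y^2}{2\alpha}\qquad\text{when } C=\mathbb R_+ \text{ and } \alpha b\ge y. \tag{20}$$

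In these examples the natural residual estimates the subproblem error almost perfectly. Indeed, for $\kappa<1$ the map $y\mapsto P_Z(x^k-F(y))$ is a $\kappa$-contraction with fixed point $y^*$, so

$$(1-\kappa)\|y-y^*\|\le\|r\|\le(1+\kappa)\|y-y^*\|.$$

Thus even an accurate estimate of the distance to $y^*$ does not give a safe test for the step (3).

### 3.2. The case of an arbitrary outer step

Every error bound, stable or not, gives a valid test if (3) is replaced by the projection step of [16].

**Algorithm 2.** Proceed as in Algorithm 1, but set

$$x^{k+1}:=P_{C\cap H_k}(x^k),\qquad H_k:=\{z:\langle F(y^k),y^k-z\rangle\ge0\}.$$

**Theorem 3.** *Suppose that either $\Psi$ is an error bound and $\sigma<1$, or $\Psi$ is any error measure and $\sigma<\sigma_{\rm opt}(\Psi)$. If $C\in\mathcal C$ and $\mathrm{VIP}(F,C)$ is solvable, then Algorithm 2 converges weakly to a solution. If $F$ is strongly monotone with modulus $\mu$ and $x^*$ is the solution, then*

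$$\|x^{k+1}-x^*\|^2\le\Big(1-\Big(\frac{c\bar\lambda\mu}{1+\bar\lambda\mu}\Big)^2\Big)\|x^k-x^*\|^2, \tag{21}$$

*where $c>0$ depends only on $\Psi$ and $\sigma$.*

*Proof.* If $\sigma<\sigma_{\rm opt}(\Psi)$, then (4) implies the same test for the error bound $\omega^2$, with a tolerance below one. So it suffices to treat the first case.

Write $x:=x^k$, $y:=y^k$, $b:=F_k(y)$ and $\psi:=\Psi_C(y,b)^{1/2}$. Then $\psi\le\sqrt\sigma\|y-x\|$. Take any $z\in C\cap H_k$ and let $d:=y-z$. We claim that

$$\|x-z\|\ge(1-\sqrt\sigma)\|x-y\|. \tag{22}$$

If $\|d\|\le\psi$, this follows from the triangle inequality. If $\|d\|>\psi$, then Lemma 1(b) gives $\langle b,td\rangle\le t^2\|d\|^2$ for every $t\in(\psi/\|d\|,1]$. Hence $\langle b,d\rangle\le\psi\|d\|$. Since $z\in H_k$, we also have $\langle y-x,d\rangle\le\langle b,d\rangle$. Therefore

$$\|x-z\|^2\ge\|x-y\|^2-2\psi\|d\|+\|d\|^2\ge\|x-y\|^2-\psi^2\ge(1-\sigma)\|x-y\|^2,$$

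which again implies (22).

Let $\tilde y^k$ be the exact solution of (1). As $\Psi$ is an error bound, $\|x^k-\tilde y^k\|\le(1+\sqrt\sigma)\|x^k-y^k\|$. By monotonicity, every solution $x^*$ lies in $C\cap H_k$. The projection inequality and (22), applied with $z=x^{k+1}$, give

$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-c^2\|x^k-\tilde y^k\|^2,\qquad c:=\frac{1-\sqrt\sigma}{1+\sqrt\sigma}. \tag{23}$$

Thus $\{x^k\}$ is bounded and $x^k-\tilde y^k\to0$. For every $z\in C$,

$$\langle F(z),z-\tilde y^k\rangle\ge\langle F(\tilde y^k),z-\tilde y^k\rangle\ge\lambda_k^{-1}\langle x^k-\tilde y^k,z-\tilde y^k\rangle\to0 .$$

By Minty's lemma, all weak accumulation points of $\{x^k\}$ are solutions. Opial's lemma then gives weak convergence.

Under strong monotonicity, $\|\tilde y^k-x^*\|\le\|x^k-x^*\|/(1+\bar\lambda\mu)$. Hence $\|x^k-\tilde y^k\|\ge\frac{\bar\lambda\mu}{1+\bar\lambda\mu}\|x^k-x^*\|$, and (21) follows from (23). □

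Estimate (21) involves neither the dimension nor a Lipschitz constant. We now show that above $\sigma_{\rm opt}(\Psi)$ no guarantee of this kind is possible.

By a *$k$-call method* we mean any deterministic procedure that is given the feasible set $Z$ and a starting point $x^0$, makes at most $k$ calls, and returns a point $\hat x$. Each call is of one of two types:

- An *evaluation* returns the value of $F$ at any requested point of the space.
- A *proximal call* takes any center $x\in Z$. It returns $F(y)$ together with some $y\in Z$ such that $\Psi_Z(y,F(y)+y-x)\le\sigma\|y-x\|^2$.

The regularization parameter is thus fixed, and normalized to one. Computation between calls is unrestricted.

**Theorem 4.** *Let $\Psi$ be stable, and let $\Psi_C(y,\cdot)$ be upper semicontinuous for all $C$ and $y$. Suppose that $\sigma>\sigma_{\rm opt}(\Psi)$. Then there is $\mu>0$ with the following property.*

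*For every $k\ge1$ and $\tau\in(0,1)$ there are $Z\in\mathcal C$ and $x^0\in Z$ such that every $k$-call method, for some Lipschitz continuous, $\mu$-strongly monotone $F$ and some valid answers to its calls, returns a point with*

$$\|\hat x-x^*\|\ge\tau\|x^0-x^*\|>0 .$$

*Here $x^*$ solves $\mathrm{VIP}(F,Z)$. The dimension and the Lipschitz constant may depend on $k$ and $\tau$.*

*Proof.* We first build a problem for which all proximal answers can avoid a fixed ball around the solution. We then place a second problem inside that ball.

*Step 1.* Choose a triple $(C,y,b)$ and $\rho\in(0,\omega)$ with $\Psi_C(y,b)<\sigma\rho^2$. Let $D,\hat y,\hat b,\bar z$ be as in (11). Lemma 1(a) provides $\mu\in(0,1/2]$ and $M\succeq2\mu I$ such that $A:=M(\cdot-\bar z)$ satisfies

$$A(\hat y)+\hat y-\bar z=\hat b .$$

By (11) and upper semicontinuity, there is $\delta>0$ such that

$$\Psi_D\big(\hat y,A(\hat y)+\hat y-z\big)\le\sigma\|\hat y-z\|^2\qquad\text{for } z\in D,\ \|z-\bar z\|\le\delta .$$

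For these centers $z$, set $Y(z):=\hat y$. For all other $z\in D$, let $Y(z)$ be the exact solution of the proximal subproblem for $A$ on $D$ with center $z$. In both cases $Y(z)$ passes the test.

In the second case, testing the subproblem's inequality at $z$ gives

$$\|z-Y(z)\|\le\|A(Y(z))\|\le\|M\|\,\|Y(z)-\bar z\| .$$

Consequently, for every $z\in D$,

$$\|Y(z)-\bar z\|\ge R:=\min\Big\{\rho,\frac{\delta}{1+\|M\|}\Big\}. \tag{24}$$

*Step 2.* Let $G:\mathbb R^n\to\mathbb R^n$ be monotone and Lipschitz continuous, with $\|G(s)\|\le1$ for all $s$. Write $\mathbf 1$ for the vector of ones, and put

$$\eta:=\min\{1,2\mu R\},\qquad \chi(z):=\max\{0,\,1-\|z-\bar z\|/R\}.$$

Set $Z:=D\times\mathbb R^n_+$ and $x^0:=(\bar z,\mathbf 1)$, and define

$$F(z,u):=\big(A(z),\ u-\mathbf 1+\eta\,\chi(z)\,G(u-\mathbf 1)\big).$$

This map is Lipschitz continuous. Let $\Delta$ denote differences between two points. Since $G$ is monotone and bounded by one, and $\chi$ is nonnegative and $(1/R)$-Lipschitz,

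$$\langle\Delta F,(\Delta z,\Delta u)\rangle\ge2\mu\|\Delta z\|^2+\|\Delta u\|^2-\frac\eta R\|\Delta z\|\,\|\Delta u\|\ge\mu\big(\|\Delta z\|^2+\|\Delta u\|^2\big).$$

So $F$ is $\mu$-strongly monotone. If $s^*+\eta G(s^*)=0$, then $\|s^*\|\le1$, and $x^*=(\bar z,\mathbf 1+s^*)$ is the solution.

We answer a proximal call at $(z,u)$ with the point $\big(Y(z),(u+\mathbf 1)/2\big)$. By (24), $\chi$ vanishes there. The second block is then exact, so the answer is valid by stability. Neither this point nor the value of $F$ at it depends on $G$.

*Step 3.* It remains to choose $G$ so as to defeat the evaluations. We use the resisting oracle argument of Nemirovski and Yudin [10].

Fix an integer $m>k$ with $1-k/m>\tau^2$, and let $n:=m+k+1$. Let $\Sigma$ be the unit simplex in $\mathbb R^m$, and let $a:=(1,2,\dots,m)$. As $T\to\infty$, the vector

$$p:=P_\Sigma\big(-a/(1+\eta T)\big)$$

tends to $(1/m,\dots,1/m)$. Fix $T>0$ such that $\sum_{i>k}p_i^2\ge\tau^2\|p\|^2$.

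For a matrix $V$ with orthonormal columns $v_1,\dots,v_m\in\mathbb R^n$, define

$$G(s):=V\,P_\Sigma\big(TV^{\top}s-a\big).$$

This map is monotone, Lipschitz continuous and bounded by one. Since $-a-(1+\eta T)p\in N_\Sigma(p)$, we have $P_\Sigma(-\eta Tp-a)=p$. Hence $s^*=-\eta Vp$ solves $s^*+\eta G(s^*)=0$.

Suppose that $\langle v_i,s\rangle=0$ for all $i\ge j$. Then $\xi:=TV^\top s-a$ is determined by $s$ and $v_1,\dots,v_{j-1}$, and $\xi_i\le\xi_j-1$ for $i>j$. The components of $P_\Sigma(\xi)$ have the form $\max\{\xi_i-t,0\}$ for a common $t$, and they are at most one. They therefore vanish for $i>j$. Thus $G(s)$ is determined by $s$ and $v_1,\dots,v_j$.

Now run the method. Let $\mathbf 1+s^j$ be the $u$-component of its $j$th evaluation point. At that call, choose a unit vector $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to $s^1,\dots,s^j$, and answer as in the preceding paragraph.

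Let $\mathbf 1+\hat s$ be the $u$-component of the output. Choose the remaining columns of $V$ orthonormal, and orthogonal to the earlier columns, to all the $s^j$ and to $\hat s$. This is possible because $n=m+k+1$. All answers agree with the resulting $F$, and

$$\|\hat x-x^*\|^2\ge\sum_{i>k}\langle v_i,\hat s-s^*\rangle^2=\eta^2\sum_{i>k}p_i^2\ge\tau^2\eta^2\|p\|^2=\tau^2\|x^0-x^*\|^2>0. \qquad\square$$

We finish by evaluating the two thresholds.

**Corollary 1.** *For every family $\mathcal C$ as in Sect. 2 (the orthants, in the last row), the critical tolerances are as follows.*

| Error measure $\Psi$ | $\sigma_{\rm eg}(\Psi)$ | $\sigma_{\rm opt}(\Psi)$ |
|---|---|---|
| $2f_\alpha$, with $0<\alpha\le1$ | $\alpha$ | $\alpha$ |
| $2f_\alpha$, with $\alpha\ge1$ | $1$ | $2-1/\alpha$ |
| $\beta^2$, from [17, Theorem 2] | $1/2$ | $1$ |
| $\omega^2$, the least stable error bound | $1/2$ | $1$ |
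| Squared natural residual | $0$ | $0$ |
| D-gap function | $0$ | $0$ |
| Fischer–Burmeister function | $0$ | $0$ |

*Proof.* Let $t:=\min\{\alpha,1\}$. Taking $z=y-tr$ in the definition of $f_\alpha$ gives $f_\alpha\ge tf_1$. Taking $z=y-td$, where $d$ is a maximizer in (9), gives $2f_\alpha\ge(2t-t^2/\alpha)\omega^2$. These are the lower bounds in the first two rows. Those in the next two rows follow from (10).

For the upper bounds, use the triples in (12). At $b=1$, we have $2f_1=\beta^2=\omega^2=1$ and $2f_\alpha=2t-t^2/\alpha$. As $b\to\infty$, relations (12) and (20) give $f_\alpha\sim\beta^2\sim\omega^2=b$, while the last three measures stay bounded. □

## 4. Concluding remarks

Among stable error measures, the test of [17] cannot be relaxed as long as the extragradient step and all tolerances below one are retained. The error bound of [17] can be improved by a factor of at most $2/\sqrt3$. By (13), changing the outer step gains at most a factor of two in the tolerance, in the sense of Theorem 4. For stable, upper semicontinuous measures, Theorems 1, 3 and 4 also give an equivalence: a measure supports a uniform linear rate on strongly monotone problems for every $\sigma<1$, with a fixed regularization parameter, exactly when it is an error bound.

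Several questions remain. We have not treated the boundary values $\sigma=\sigma_{\rm eg}(\Psi)$ and $\sigma=\sigma_{\rm opt}(\Psi)$. The positive thresholds for Algorithm 1 may be larger in a fixed dimension, or when $F$ is a gradient. Theorem 4 does not cover randomized methods or adaptive regularization parameters. Finally, tests that use $x^k$ in other ways than (4), such as the test in [18], lie outside our classification.
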